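\documentclass[a4paper]{article}

\usepackage{cite}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\LV}{\mathbf{L}^{V}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vO}{\boldsymbol{0}}
\newcommand{\vgamma}{\boldsymbol{\gamma}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\inte}{\mathrm{int}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
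\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{A Minimum Principle for Certifying\\ Regions of Attraction from Fixed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an unknown vector field on a bounded open set, for which one has finitely many samples, a Lipschitz bound, and a neighbourhood of the origin known to be attracted to the origin. Tacchi, Lian and Jones showed that, if a continuous piecewise affine function satisfies certain convex inequalities at the vertices of its cells, then its strict sublevel sets that avoid the boundary of the domain lie in the region of attraction. Their argument goes through Clarke gradients and a nonsmooth invariance principle. This note gives a short elementary proof of the full theorem. We minimize the function over the compact set of states that are not attracted, and one difference quotient shows that the minimizer lies on the boundary of the domain.
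\end{abstract}

{\small
\begin{center}
\textbf{Keywords}

\smallskip
Region of attraction, Piecewise affine Lyapunov functions, Data-driven certificates.
\end{center}}

\tableofcontents

\section{Introduction}\label{sect:intro}

The region of attraction (RoA) of an equilibrium is usually estimated by a sublevel set of a Lyapunov function, whose decrease is checked on a model. Tacchi, Lian and Jones~\cite{tlj} showed that the model can be replaced by a fixed dataset, a Lipschitz bound and a prior estimate of the RoA. Their main result~\cite[Theorem~8]{tlj} reduces the certification of a continuous piecewise affine (PWA) candidate $V$ on a bounded open domain $\bfX$ to finitely many convex inequalities.

A Lyapunov proof normally follows a trajectory. It shows that $V$ decreases along it, that it is therefore trapped, and that it must approach the target. For a nonsmooth $V$ these steps take some work. Here we look instead at the non-attracted state where $V$ is smallest. The flow cannot lower $V$ from that state, whereas the certificate says that it can, unless the state is on the boundary of $\bfX$. This observation gives the following.
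\begin{itemize}
\item We prove~\cite[Theorem~8]{tlj} with no added hypothesis (Theorem~\ref{thm:main}). From the theory of differential equations we use only local existence, uniqueness and continuous dependence.
\item The proof needs no generalized gradient, chain rule, limit set or invariance principle. It does not even need $V$ to be monotone along a trajectory.
\item The proof bypasses an exchange of a sum and a maximum in~\cite[Appendix~A]{tlj}, which is not valid in general (Appendix~\ref{app:exchange}).
\end{itemize}

\subsection*{Previous Work}

The certificate is due to~\cite{tlj}. So is the way of bounding the unknown derivative: split the slope of $V$ among the samples, apply H\"older's inequality, and pass to the vertices by convexity. We keep these ideas, and simplify the passage from that bound to attraction. Results of~\cite{tlj} are quoted from the arXiv version of September 2024. Among its sequels, \cite{sequential} invokes the theorem as it stands, and~\cite{lp} develops a linear programming variant, justified by the decrease of $V$ along trajectories and standard Lyapunov arguments. We know of no other proof of the theorem itself.

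Vertex tests for PWA functions go back to the continuous piecewise affine (CPA) method~\cite{julian,marinosson}. It is justified either with Clarke gradients~\cite{baier} or with Dini derivatives~\cite{marinosson,giesl}. From the latter approach we take the idea that a one-sided derivative of $V$ can be read off in a single cell.

Obtaining a contradiction at a minimizer is also an old device, familiar from maximum principles and from Takahashi's minimization principle (see~\cite{oettli}). The closest use we know in stability theory is by Siegelmann, Paganini and Mallada~\cite[proof of Theorem~2]{recurrent}. They first prove that a trajectory is bounded, and then minimize $V$ over the part of its $\omega$-limit set lying in a given compact set. We minimize over the complement of the RoA, which removes the need for both the boundedness proof and the limit set. This is possible because of the textbook fact that the RoA is open~\cite[Lemma~8.1]{khalil}, reproved below.

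Section~\ref{sect:setup} fixes the setting. Section~\ref{sect:min} proves the minimum principle, and Section~\ref{sect:lip} applies it to data, which completes the proof. Section~\ref{sect:other} recovers the other attraction criteria of~\cite{tlj}, Section~\ref{sect:compare} compares the arguments, and Section~\ref{sect:conclusion} concludes.

\vspace{1em}

\noindent\textbf{Notation:} We write $\N_m=\{1,\dots,m\}$. The norm $\|\cdot\|$ on $\R^d$ is arbitrary and $\|\cdot\|^*$ is its dual, so that $\vgamma^\top\vv\le\|\vgamma\|^*\|\vv\|$. A set $\bfS\subset\R^d$ has interior $\inte(\bfS)$, closure $\overline{\bfS}$, boundary $\partial\bfS$ and convex hull $\co(\bfS)$.

\section{The region of attraction of an unknown system}\label{sect:setup}

\subsection{Dynamics and prior knowledge}

Let $\bfX\subset\R^d$ be bounded and open, and consider the system
\begin{equation}\label{eq:system}
\dot{\vx}=\vf(\vx),\qquad \vx(t)\in\bfX .
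\end{equation}

\begin{asm}\label{asm:reg}
The vector field $\vf:\bfX\to\R^d$ is Lipschitz continuous.
\end{asm}

Each $\vx_0\in\bfX$ then has a unique maximal solution $\vx(t|\vx_0)$ in $\bfX$, defined at least for small $t\ge0$. If this solution is defined on $[0,T]$, then so are the solutions from all nearby points, and $\vx(T|\cdot)$ is continuous at $\vx_0$~\cite[Theorems~3.1 and~3.5]{khalil}. The RoA is
\[
\bfR:=\Big\{\vx_0\in\bfX \;\Big|\; \vx(t|\vx_0)\text{ is defined for all }t\ge0\text{ and }\lim_{t\to\infty}\vx(t|\vx_0)=\vO\Big\}.
\]

\begin{asm}\label{asm:prior}
A set $\bfA\subset\bfR$ with $\vO\in\inte(\bfA)$ is given.
\end{asm}

\subsection{The states that are not attracted}

We work on the set
\[
\bfK:=\overline{\bfX}\setminus\bfR ,
\]
which contains $\partial\bfX$ and is therefore nonempty.

\begin{lem}\label{lem:K}
Under Assumptions~\ref{asm:reg} and~\ref{asm:prior}, a solution starting in $\bfK\cap\bfX$ stays in $\bfK$ as long as it is defined, and $\bfK$ is compact.
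\end{lem}

\begin{proof}
A solution that reaches $\bfR$ goes on to converge to $\vO$, so it started in $\bfR$. This is the first claim. If $\vx_0\in\bfR$, then $\vx(T|\vx_0)\in\inte(\bfA)$ for some $T$. By continuous dependence, the solutions from nearby points also reach $\bfA\subset\bfR$, so these points are in $\bfR$. Hence $\bfR$ is open and $\bfK$ is compact.
\end{proof}

\section{A minimum principle for Lyapunov inference}\label{sect:min}

\subsection{Piecewise affine candidates}

\begin{dfn}\label{dfn:pwa}
A \emph{PWA candidate} is a continuous function $V:\overline{\bfX}\to\R$, together with convex polytopes $\bfY_k=\co\{\vy_{k,l}\}_{l=1}^{\nu_k}\subset\overline{\bfX}$, $k\in\N_m$, called cells, such that
\[
\bfX\setminus\bfA\subset\bigcup_{k=1}^m\bfY_k
\qquad\text{and}\qquad
V(\vx)=\vg_k^\top\vx+b_k\quad\text{on }\bfY_k
\]
for some $\vg_k\in\R^d$ and $b_k\in\R$. For any function $V$ on $\overline{\bfX}$ and any $a\in\R$, we set
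\[
\LV_a:=\{\vx\in\overline{\bfX}\mid V(\vx)<a\}.
\]
\end{dfn}

Thus $\LV_a\subset\bfX$ means that $V\ge a$ on $\partial\bfX$.

\subsection{Locating the minimum}

\begin{prop}\label{prop:min}
Let Assumptions~\ref{asm:reg} and~\ref{asm:prior} hold, and let $V$ be a PWA candidate such that
\begin{equation}\label{eq:decrease}
\forall k\in\N_m,\ \vx\in\bfY_k\cap\bfX,\qquad \vg_k^\top\vf(\vx)<0 .
\end{equation}
Then $V$ attains its minimum over $\bfK$ on $\partial\bfX$. Consequently, $\LV_a\subset\bfX$ implies $\LV_a\subset\bfR$.
\end{prop}

\begin{proof}
Let $\vz$ minimize $V$ over the compact set $\bfK$, and suppose that $\vz\in\bfX$. By Lemma~\ref{lem:K}, the solution from $\vz$ stays in $\bfK\cap\bfX\subset\bfX\setminus\bfA$, which is covered by finitely many cells. So one cell $\bfY_k$ contains $\vx(t_j|\vz)$ for a sequence of positive times $t_j\to0$. Being closed, it also contains $\vz$. By minimality,
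\begin{equation}\label{eq:quotient}
0\;\le\;\frac{V(\vx(t_j|\vz))-V(\vz)}{t_j}
\;=\;\vg_k^\top\,\frac{\vx(t_j|\vz)-\vz}{t_j}
\;\xrightarrow[j\to\infty]{}\;\vg_k^\top\vf(\vz),
\end{equation}
which contradicts~\eqref{eq:decrease}. Hence $\vz\in\partial\bfX$. If $\LV_a\subset\bfX$, it follows that $V\ge V(\vz)\ge a$ on $\bfK$, that is, $\LV_a\subset\bfR$.
\end{proof}

\section{Robust certificates from fixed data}\label{sect:data}

\subsection{Lipschitz bounds: the main theorem}\label{sect:lip}

It remains to check~\eqref{eq:decrease} without knowing $\vf$.

\begin{asm}\label{asm:data}
Samples $\vx_i\in\bfX$, $\vf_i=\vf(\vx_i)$, $i\in\N_n$, are given, as well as a constant $M>0$ such that $\|\vf(\vx)-\vf(\vy)\|\le M\|\vx-\vy\|$ for all $\vx,\vy\in\bfX$.
\end{asm}

\begin{thm}[{Tacchi, Lian and Jones~\cite[Theorem~8]{tlj}}]\label{thm:main}
Let Assumptions~\ref{asm:reg} to~\ref{asm:data} hold, and let $V$ be a PWA candidate. Suppose that each slope can be written as $\vg_k=\sum_{i=1}^n\vgamma_{i,k}$, with $\vgamma_{i,k}\in\R^d$, in such a way that
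\begin{equation}\label{eq:vertex}
\forall k\in\N_m,\ l\in\N_{\nu_k},\qquad
\sum_{i=1}^n\Big(\vgamma_{i,k}^\top\vf_i+M\|\vgamma_{i,k}\|^*\,\|\vy_{k,l}-\vx_i\|\Big)<0 .
\end{equation}
Then $\LV_a\subset\bfR$ for every $a\in\R$ such that $\LV_a\subset\bfX$.
\end{thm}

\begin{proof}
For $\vx\in\bfY_k\cap\bfX$, the Lipschitz bound gives
\begin{align*}
\vg_k^\top\vf(\vx)
&=\sum_{i=1}^n\Big(\vgamma_{i,k}^\top\vf_i+\vgamma_{i,k}^\top\big(\vf(\vx)-\vf_i\big)\Big)\\
&\le\sum_{i=1}^n\Big(\vgamma_{i,k}^\top\vf_i+M\|\vgamma_{i,k}\|^*\,\|\vx-\vx_i\|\Big).
\end{align*}
The last sum is a convex function of $\vx\in\R^d$. By~\eqref{eq:vertex} it is negative at the vertices of $\bfY_k$, hence on all of $\bfY_k$. So~\eqref{eq:decrease} holds and Proposition~\ref{prop:min} applies.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} contains the original statement. In~\cite{tlj}, the cells tessellate $\overline{\bfX\setminus\bfA}$, the continuous PWA function $V$ is extended to a Lipschitz function on $\R^d$, and sublevel sets are taken in $\R^d$. The restriction of that function to $\overline{\bfX}$ satisfies Definition~\ref{dfn:pwa}, and a sublevel set in $\R^d$ that is contained in $\bfX$ equals our $\LV_a$. Several hypotheses of~\cite{tlj} were not used: that $\vO$ is Lyapunov stable and is the only equilibrium, that $\overline{\bfX}$ and $\bfA$ are polytopes, that $V$ is affine on $\bfA$, that the cells have disjoint interiors, and that the norm is a $q$-norm.
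\end{rem}

\subsection{Other side information and other candidates}\label{sect:other}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.

The guarantee for the learning program~\cite[Proposition~10]{tlj} follows at once, since a feasible point with negative slack variables satisfies~\eqref{eq:vertex}. Next, suppose that some other side information gives sets $\bfF(\vx)\ni\vf(\vx)$, with $\vg_k^\top\vv<0$ for all $k\in\N_m$, $\vx\in\bfY_k\cap\bfX$ and $\vv\in\bfF(\vx)$. Then~\eqref{eq:decrease} holds, so Proposition~\ref{prop:min} contains~\cite[Proposition~6]{tlj}.

Finally, the same argument gives the inference theorem for general Lipschitz candidates~\cite[Theorem~4]{tlj}. Its statement involves the Clarke gradient $\partial_{\rm C}V(\vz)$, the convex hull of the limits of $\nabla V$ along sequences of differentiability points tending to $\vz$. We need only its basic property~\cite[Proposition~2.1.2 and Theorem~2.5.1]{clarke}: for Lipschitz $V:\R^d\to\R$ and $\vz,\vv\in\R^d$,
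\begin{equation}\label{eq:clarke}
\limsup_{t\downarrow0}\frac{V(\vz+t\vv)-V(\vz)}{t}\le\max_{\vg\in\partial_{\rm C}V(\vz)}\vg^\top\vv .
\end{equation}

\begin{prop}\label{prop:lipschitz}
Let Assumptions~\ref{asm:reg} and~\ref{asm:prior} hold. Let $V:\R^d\to\R$ be Lipschitz, with $\vg^\top\vf(\vx)<0$ for all $\vx\in\bfX\setminus\bfA$ and $\vg\in\partial_{\rm C}V(\vx)$. Then $\LV_a\subset\bfX$ implies $\LV_a\subset\bfR$.
\end{prop}

\begin{proof}
Let $\vz$ minimize $V$ over $\bfK$, and suppose that $\vz\in\bfX$, so that $\vz\in\bfX\setminus\bfA$. By Lemma~\ref{lem:K} and the Lipschitz continuity of $V$, as $t\downarrow0$,
\[
0\le V(\vx(t|\vz))-V(\vz)=V(\vz+t\vf(\vz))-V(\vz)+o(t).
\]
This contradicts~\eqref{eq:clarke}, whose right-hand side is negative for $\vv=\vf(\vz)$. Hence $\vz\in\partial\bfX$, and $\LV_a\subset\bfX$ gives $V\ge V(\vz)\ge a$ on $\bfK$.
\end{proof}

\subsection{Comparison with related proofs}\label{sect:compare}

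The proof in~\cite{tlj} starts from a Krasovsky--LaSalle principle for Lipschitz functions (Lemma~3 there), for which the reader is referred to the classical proof and to a nonsmooth chain rule. Convergence to $\bfA$ is then upgraded to convergence to $\vO$ (Theorem~4). The candidate is extended by Kirszbraun's theorem, its Clarke gradient is computed (Lemma~5), and negativity is transferred to that gradient (Proposition~6). The data enter through a decomposition of the uncertainty set (Theorem~7) and a final estimate (Appendix~A). Here, Lemma~\ref{lem:K} and the quotient~\eqref{eq:quotient} replace everything before that estimate.

One could also avoid Clarke gradients by adapting the Dini derivative argument of the CPA method~\cite{marinosson,giesl}. After a local computation like~\eqref{eq:quotient}, that route still needs a uniform decrease rate, a comparison lemma to integrate the Dini inequality, and a continuation argument that keeps the solution in $\bfX$ until it meets $\bfA$. In return it bounds the time needed to reach $\bfA$, which is not part of the theorem. The minimum principle needs none of these three steps, because it applies the local computation at a single point, where it is already a contradiction.

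\section{Conclusion}\label{sect:conclusion}

For a Lipschitz system on a bounded domain, an attracted neighbourhood of the origin makes the set of non-attracted states, boundary included, compact. The vertex inequalities of Tacchi, Lian and Jones force a continuous PWA candidate to take its minimum over that set on the boundary of the domain. Every state where the candidate lies below all its boundary values is therefore attracted, which is their theorem.

\appendix

\section{Summing before maximizing}\label{app:exchange}

Write $h_{i,k}(\vx):=\vgamma_{i,k}^\top\vf_i+M\|\vgamma_{i,k}\|^*\|\vx-\vx_i\|$. By convexity, condition~\eqref{eq:vertex} says that $\max_{\bfY_k}\sum_i h_{i,k}<0$. The proof in~\cite[Appendix~A]{tlj} passes through the stronger inequality
\begin{equation}\label{eq:strong}
\sum_{i=1}^n\max_{\vx\in\bfY_k}h_{i,k}(\vx)<0,
\end{equation}
which is the hypothesis of~\cite[Theorem~7]{tlj} in the Lipschitz case. This inequality does not follow from~\eqref{eq:vertex}, even if the splitting of $\vg_k$ may be changed.

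Take $d=1$, $\bfX=(-7,7)$, $\bfA=[-3,3]$, $M=1$, and
\[
f(x)=-\max\{-3,\min\{3,x\}\},\qquad V(x)=\max\{|x|,3\},
\]
with cells $\bfY_1=[3,7]$, $\bfY_2=[-7,-3]$ and samples at $\pm4,\pm6$. On $\bfY_1$, split $g_1=1$ equally between the samples at $4$ and $6$. At both vertices the sum in~\eqref{eq:vertex} equals $-3+(1+3)/2=-1$. The cell $\bfY_2$ is symmetric, and all hypotheses of~\cite[Theorem~8]{tlj} hold.

However, every sample has $|f_i|=3$ and $\max_{x\in\bfY_1}|x-x_i|\ge3$. For any splitting, each term of~\eqref{eq:strong} with $k=1$ is thus at least $-3|\gamma_{i,1}|+3|\gamma_{i,1}|=0$, and~\eqref{eq:strong} fails. The theorem is unaffected: it is enough to apply convexity to the whole sum, as in Section~\ref{sect:lip}.

\end{document}
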